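# Segmentations as Halftones: The Limits of Local Histogram Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—The occlusion framework of McCann et al. segments an image by seeking the labeling that best explains its local histograms. We show that solving this least-squares problem exactly loses the benefit of the window. Our setting is a square or disc window and two independent flat textures with finite-range dependence and nondegenerate covariance, each covering a fixed fraction of the image. When the window is large and rarely meets a boundary, then with high probability every global minimizer mislabels a constant fraction of the pixels. Its advantage over guessing has the same order as that of classifying each pixel by its own color, up to terms that vanish for large windows and thin boundaries. For faint textures that the window can distinguish, we also determine, up to constant factors, how far above the minimum a labeling must lie to reach a given accuracy. The proofs construct halftones that absorb the sampling noise of the local histograms.

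**Index Terms**—image segmentation, occlusion models, local histograms, lower bounds, deconvolution, halftoning

## I. INTRODUCTION

Two textures may be nearly indistinguishable at one pixel and easy to distinguish from a histogram of many. This makes local histograms attractive for images whose regions are not separated by edges. We ask whether optimizing the fit to these histograms preserves that advantage.

### A. Previous Work

Building on [1], McCann et al. [2] proved that the local histograms of an occlusion of dependence-decay textures are close to mixtures of the textures' value distributions. They proposed minimizing the resulting model error over all labelings [2, Eq. (6)]. Their algorithm, ORTSEG, approaches this problem by factorization and a simple approximate deconvolution, and they suggest trying other deconvolution methods. Their theorem shows that the true labeling fits well, but does not describe the labelings that fit best. We know of no earlier statistical analysis of those minimizers.

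Factorization of local histograms is also used in [3]. Non-negative factorizations need not be unique, because a simplex containing the data can often be enlarged [4]. The objective in [2] appears to guard against this: its weights must be blurred indicator functions, and its factors must be the actual histograms of the labeled regions. We show that the ambiguity survives both constraints and that noise selects a wrong factorization.

Optimizing over labels is known to bias parameter estimates when mixture components overlap [5]. Here the failure persists even as the local histograms of the two textures become perfectly separated. Lower bounds for median filtering [6] and nonlocal means [7] show that those methods converge at suboptimal rates. The estimator studied here does not converge to the truth at all.

Our construction borrows iterated clipping from [8], rounding of cumulative sums from two-dimensional Sigma-Delta quantization [9], and total unimodularity from matrix rounding [10]. Its last step combines the null-space argument of [11] with unbiased rounding in the spirit of [12].

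### B. Contributions

Under the two-texture model of Section II, we prove two results. 1) We bound the accuracy of every global minimizer from above and below, uniformly in the contrast and in the window and image sizes. 2) For faint textures that the window can distinguish, we find the exact order of the tradeoff between accuracy and objective value. The order is different for squares and discs.

### C. Outline

Section II gives the model and the theorems. Section III presents the estimates behind them. Section IV compares the minimizers with simpler methods, and Section V concludes. Proofs are in the appendices.

## II. MATHEMATICAL FRAMEWORK

### A. Notation and Background

Let $X=\mathbb Z_n^2$, and let $V$ be a finite set of at least two values. We identify $v\in V$ with the basis vector $e_v\in\mathbb R^V$, and write $H$ for the subspace of vectors whose entries sum to zero. For a scalar or vector field $u$ on $X$, let $\langle u\rangle$ be its average and $\|u\|^2=\langle|u|^2\rangle$, where $|\cdot|$ is the Euclidean norm.

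The window $W$ consists of the lattice points in either the square $[-h,h]^2$ or the centered disc of radius $h$. Here $h$ is a positive integer and $n\ge8h$. Put $w=1_W/|W|$. For an image $f:X\to V$, let $Y(x)=e_{f(x)}$. Its local histogram transform is $L=w*Y$.

Given a labeling $\sigma:X\to\{0,1\}$, let $q_k$ be the normalized histogram of $f$ on $\{\sigma=k\}$. For an unused label, put $q_k=\langle Y\rangle$. Write $q_\sigma(x)=q_{\sigma(x)}$. With the Euclidean norm, the squared and normalized objective of [2, Eq. (6)] is

$$J(\sigma)=\|L-w*q_\sigma\|^2. \tag{1}$$

### B. Grainy Textures

As in [2], a texture is a $V$-valued random field. It is flat if all its pixels have the same distribution.

**Definition 1** (Grainy texture). *A flat texture $F$ is grainy, with parameters $\epsilon\ge0$ and $\kappa>0$, if its restrictions to any two sets at $\ell^1$-distance greater than $\epsilon$ are independent, and*

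$$\operatorname{Var}\sum_x u(x)\cdot e_{F(x)}\ge\kappa\sum_x|u(x)|^2\quad\text{for all }u:X\to H. \tag{2}$$

The first condition is the joint form of the persistence length in [2]. The second excludes noiseless linear statistics.

Independent pixels whose common distribution has full support form a grainy texture. So does a flat dead leaves texture with bounded templates, once each pixel is independently replaced by a uniform value with some fixed positive probability. Applying (2) at one pixel shows that $\kappa\le1/2$ and that every value has probability at least $\kappa/2$.

We observe $f(x)=F_{\sigma^*(x)}(x)$, where $F_0,F_1$ are independent grainy textures with distributions $p_0,p_1$. The true labeling $\sigma^*$ is deterministic, and each region $X_m=\{\sigma^*=m\}$ has at least $\beta n^2$ pixels, with $\beta>0$. The *contrast* is

$$\Delta=|p_1-p_0|\le\sqrt2.$$

Let $I_m=\{x:x+W\subseteq X_m\}$, and let $b$ be the fraction of pixels outside $I_0\cup I_1$. For a boundary of length $O(n)$ with boundedly many components, $b=O(h/n)$.

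Fix a failure probability $\delta\in(0,1)$. Throughout, $c$ and $C$ denote positive constants depending only on $|V|,\epsilon,\kappa,\beta,\delta$. In particular, they do not depend on $\Delta$, $h$ or $n$.

### C. Accuracy of the Minimizers

**Definition 2** (Score). *Let $\alpha_m$ be the fraction of $X_m$ on which $\sigma=1$. The score of $\sigma$ is $A(\sigma)=|\alpha_1-\alpha_0|$.*

A perfect segmentation scores one, and a labeling that treats the two regions alike scores zero. Under either matching of labels to regions, at least a fraction $\beta(1-A(\sigma))$ of the pixels is mislabeled. The following theorem is proved in Appendix A.

**Theorem 1** (Global minimizers are inconsistent). *In the model above, with probability at least $1-\delta$, every global minimizer $\hat\sigma$ of $J$ satisfies*

$$\frac{\Delta}{\sqrt2}-C\Big(\frac1h+b\Big)\le A(\hat\sigma)\le\frac{\Delta}{\Delta+c}+C\Big(\frac1h+b\Big).$$

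Thus, once $1/h+b$ is small, a constant fraction of the pixels is mislabeled at every contrast. At low contrast, the minimizers are close to guessing.

### D. The Price of Accuracy

We next ask how close an accurate labeling can come to the minimum. For $0<s\le1$, put $\Lambda(s)=\log(2+\min\{1/s,hs\})$ and

$$\Psi(s)=\begin{cases}\Lambda(s)^2/(h^4s^2),&\text{for the square},\\[2pt] 1/(h^3s),&\text{for the disc}.\end{cases}$$

In both cases $\Psi(1/h)$ has order $h^{-2}$, the function $\Psi(s)/s^2$ is decreasing, and

$$c\,(t/s)\,\Psi(t)\le\Psi(s)\le C\,(t/s)^3\,\Psi(t)\qquad(0<s\le t\le1). \tag{3}$$

The next theorem is proved in Appendix B.

**Theorem 2** (Sharp tradeoff between fit and accuracy). *In the model above, suppose that $\Delta\ge C/h$, and fix $a$ with $C(\Delta+b)\le a\le0.9$. With probability at least $1-\delta$,*

$$c\,\Psi(\Delta/a)\le\min_{A(\sigma)\ge a}J(\sigma)-\min_\sigma J(\sigma)\le C\,\Psi(\Delta/a).$$

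The condition $\Delta\ge C/h$ says that the contrast exceeds the noise in one local histogram. For the disc, the price of score $a$ has order $a/(\Delta h^3)$. Within the stated range, the best score available to a solver is therefore proportional to its optimization error.

## III. PROPOSED CONSTRUCTION

In this section and the appendices, we assume that $h$ is sufficiently large and $b$ sufficiently small, with $b\le\beta/2$. Otherwise, after enlarging $C$, Theorem 1 is trivial and Theorem 2 is vacuous. The lemmas are proved in Appendix C.

### A. A Floor for the Objective

The noise $Z=Y-p_{\sigma^*}$ is bounded and has mean zero. It inherits both the finite dependence range and the variance bound (2). Since $\mathbb E\|w*Z\|^2\le C/h^2$, and averages over $X_m$ have variance at most $C/n^2$, Markov's inequality gives

$$\|w*Z\|\le C/h,\qquad\Big|\frac1{|X_m|}\sum_{x\in X_m}Z(x)\Big|\le C/h\quad(m=0,1) \tag{4}$$

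with probability at least $1-\delta/4$.

Let $J_0$ be the least mean squared distance from the points $L(x)$ to a line through $\langle Y\rangle$ with direction in $H$. Given $\sigma$, choose a unit vector $\theta\in H$ of which $q_1-q_0$ is a multiple. Both $\langle Y\rangle$ and all values of $w*q_\sigma$ lie on the segment $[q_0,q_1]$. By Pythagoras,

$$J(\sigma)\ge J_0+\|w*(\theta\cdot(Y-q_\sigma))\|^2. \tag{5}$$

When (4) holds, $J_0\le\min J\le J(\sigma^*)\le C/h^2$.

### B. Spectrum of the Window

Let $\hat w(\xi)=\sum_xw(x)e^{-2\pi ix\cdot\xi}$ for $\xi\in n^{-1}\mathbb Z^2\cap[-\frac12,\frac12)^2$. The *density* of a set of frequencies is its size divided by $n^2$.

**Lemma 1** (Window spectrum). *(a) For $0<s\le1$, the set $E(s)=\{|\hat w|^2>C\Psi(s)/s^2\}$ has density at most $s^2$. (b) For $C/h\le s\le c$, the set $\{|\hat w|^2\ge c\Psi(s)/s^2\}$ has density at least $s^2$.*

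### C. Absorbing the Noise

A perturbation of size $s$ can reduce the filtered noise energy to order $\Psi(s)$, and no further. We begin with the obstruction.

**Lemma 2** (Noise in a subspace). *Let $P$ be a deterministic orthogonal projection of rank $k\ge1$ on $\mathbb R^X$. With probability at least $1-C/k$, every unit $\theta\in H$ satisfies $\|P(\theta\cdot Z)\|^2\ge\kappa k/(2n^2)$.*

**Lemma 3** (Cost of staying near the truth). *Fix $C/h\le s\le c$. With probability at least $1-\delta/4$, every labeling with $\|q_\sigma-p_{\sigma^*}\|\le s$ satisfies $J(\sigma)\ge J_0+c\Psi(s)$.*

For real-valued perturbations, the matching upper bound is as follows.

**Lemma 4** (Small corrections). *Let $U$ be a mean-zero scalar field, bounded by a constant, whose restrictions to sets at distance greater than $\epsilon$ are independent. For $0<\eta\le1$,*

$$\mathbb E\min_{\max_x|y(x)|\le\eta}\|w*(U-y)\|^2\le C\Psi(\eta).$$

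### D. Halftoning

The main task is to realize such a correction by a binary labeling whose own histograms are the intended ones. We choose two target histograms slightly farther apart than the true distributions. Each true region is then a mixture of the targets, and its mixing proportion can vary to follow the noise. We round this proportion to a halftone while controlling its window sums and its correlation with each color. Appendix D gives the details.

**Proposition 1** (Halftones fit well). *Let $s_0=\kappa/16$, and fix $s$ with $\max\{s_0\Delta/2,\,C/h\}\le s\le s_0$. Outside an event of probability at most $\delta/4$, whenever (4) holds there is a labeling with*

$$J(\sigma)\le J_0+C\Psi(s),\qquad|q_1-q_0|\le\Delta+3s.$$

The choice $s=s_0$ is allowed at every contrast and gives

$$\min J\le J_0+C\Psi(1). \tag{6}$$

## IV. COMPARISON AND DISCUSSION

### A. Methods Compared

*Single pixels.* The rule that assigns label one when $p_1(f(x))>p_0(f(x))$ has $\mathbb E(\alpha_1-\alpha_0)=\frac12\sum_v|p_1(v)-p_0(v)|$. This has order $\Delta$, as does the score in Theorem 1.

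*Clustering.* Let $\bar\sigma$ and centers $z_0,z_1$ minimize $\|L-z_{\bar\sigma}\|$. This is two-means clustering of the same local histograms, and it is also unsupervised. A standard argument (see, e.g., [13]) bounds its error. Under (4), optimality gives

$$\|z_{\bar\sigma}-p_{\sigma^*}\|\le2\|L-p_{\sigma^*}\|\le C/h+2\Delta\sqrt b.$$

Each center is at least $\Delta/2$ from one of $p_0,p_1$. Since $1-A=\min_m\alpha_m+\min_m(1-\alpha_m)$, it follows that

$$A(\bar\sigma)\ge1-C\big((\Delta h)^{-2}+b\big).$$

For regions of equal size, the Rand index used in [2] equals $(1+A^2)/2+O(n^{-2})$. Take $\Delta=h^{-1/2}$, and let $h\to\infty$ and $b\to0$ with $|V|,\epsilon,\kappa$ fixed. The Rand index of clustering then tends to $1$ in probability. That of every minimizer of (1) tends to $1/2$, the value for coin tossing.

### B. Discussion

The theorems concern the objective. They do not contradict the experiments in [2], where ORTSEG assigns each pixel its largest weight and ORTSEG-D searches a small family of shapes. They show that such restrictions matter statistically, and that an exact unrestricted solver would not be an improvement.

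Weak regularization does not repair the objective. If a penalty with values in $[0,\tau]$ is added to $J$, every new minimizer has $J\le\min J+\tau$. In the range of Theorem 2, reaching score $a$ therefore requires $\tau\ge c\Psi(\Delta/a)$.

When $|V|=2$, the failure is easy to see: $\sigma=f$ gives $J=0$, and its score matches the lower estimate in Theorem 1. With more colors, labeling by color generally fits badly, since the segment $[q_0,q_1]$ misses the true distributions. This is why the construction is needed.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

For two grainy textures and a square or disc window, exact least-squares fitting of local histograms is inconsistent. For faint, distinguishable textures, we found the order of the objective value that must be given up for a prescribed accuracy. We have not treated more than two textures, other norms, or weighted windows. It also remains to determine how strong a total variation penalty must be to restore consistency.

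## APPENDIX A: PROOF OF THEOREM 1

Assume (4). We first relate the score of an arbitrary labeling to $D=|q_1-q_0|$.

Let $\tilde\alpha_m$ be the average of $w*\sigma$ over $I_m$, and put $\tilde A=|\tilde\alpha_1-\tilde\alpha_0|$. The function $w*1_{I_m}$ lies between $0$ and $1_{X_m}$ and has total mass at least $|X_m|-bn^2$. Hence $|\tilde\alpha_m-\alpha_m|\le Cb$.

On $I_m$ we have $L=p_m+w*Z$. Averaging $L-w*q_\sigma$ over $I_m$ and applying Cauchy–Schwarz gives

$$|p_m-q_0-\tilde\alpha_m(q_1-q_0)|\le\omega:=C\big(1/h+\sqrt{J(\sigma)}\big). \tag{7}$$

Consequently,

$$|\tilde AD-\Delta|\le2\omega,\qquad|\tilde A-A(\sigma)|\le Cb. \tag{8}$$

Now let $\sigma$ be a minimizer, so that $\omega\le C/h$. Since $D\le\sqrt2$, the lower estimate follows from (8).

By (3), we may choose a constant $s_1>0$ so small that the excess $c\Psi(s_1)$ in Lemma 3 is greater than the excess $C\Psi(1)$ in (6). With probability at least $1-\delta$, that lemma, (4) and (6) all hold. Every minimizer then has $\|q_\sigma-p_{\sigma^*}\|>s_1$.

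Name the labels so that $\tilde\alpha_0\le\tilde\alpha_1$. By (7), $|q_m-p_m|\le(1-\tilde A)D+\omega$. The fraction of pixels with $\sigma\ne\sigma^*$ is at most $1-\tilde A+Cb$. Therefore

$$s_1^2\le\sqrt2\,\langle|q_\sigma-p_{\sigma^*}|\rangle\le2\sqrt2\,(1-\tilde A)D+C(1/h+b).$$

As $1/h+b$ is small, $(1-\tilde A)D\ge c$. Thus

$$\tilde A=\frac{\tilde AD}{\tilde AD+(1-\tilde A)D}\le\frac{\Delta+2\omega}{\Delta+2\omega+c}\le\frac\Delta{\Delta+c}+\frac Ch,$$

and (8) completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

We use four events: (4), (6), Proposition 1 with $s=\Delta/(60a)$, and Lemma 3 with $s=5\Delta/a$. The hypotheses and $s_0\le1/32$ make these choices admissible. All four hold with probability at least $1-\delta$.

For the upper bound, take the labeling from Proposition 1. By (3), it has $J(\sigma)-\min J\le C\Psi(\Delta/a)$ and $J(\sigma)\le C/h^2$. It also has

$$D\le\Delta+\frac{\Delta}{20a}\le\frac{0.95\,\Delta}{a}.$$

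By (8) and the hypotheses on $\Delta$ and $b$,

$$A(\sigma)\ge\frac a{0.95}\Big(1-\frac C{h\Delta}\Big)-Cb\ge a.$$

For the lower bound, let $A(\sigma)\ge a$. Since $\Psi(\Delta/a)\le C/h^2$, we may assume that $J(\sigma)\le\min J+h^{-2}$. Then $\omega\le C/h\le\Delta/2$. By (8), $\tilde A\ge a/2$ and $D\le4\Delta/a$. By (7),

$$|q_k-p_m|\le D+\omega\le5\Delta/a\quad\text{for all }k,m.$$

Lemma 3 and (6) now give

$$J(\sigma)-\min J\ge c\Psi(\Delta/a)-C\Psi(1).$$

By (3), $\Psi(1)\le C(\Delta/a)\Psi(\Delta/a)$. Since $\Delta/a$ is sufficiently small, the last term can be absorbed. ∎

## APPENDIX C: PROOFS OF THE LEMMAS

### A. Proof of Lemma 1

Write $\hat W=|W|\hat w$, and note that $|W|$ has order $h^2$.

*Square.* Here $|\hat W(\xi)|=K(\xi_1)K(\xi_2)$, where

$$K(t)=\Big|\frac{\sin((2h+1)\pi t)}{\sin\pi t}\Big|\le\min\Big\{3h,\frac1{2|t|}\Big\}.$$

The fraction of one-dimensional frequencies with $K>u$ is at most $2/u$.

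Suppose that $|\hat W|>u\ge1$. Either one factor exceeds $u$, or $t<K(\xi_1)\le2t$ and $K(\xi_2)>u/(2t)$ for a power of two $t$ satisfying

$$\max\{1,u/(6h)\}\le t\le\min\{u,3h\}.$$

Each such $t$ contributes density at most $8/u$. The total density is therefore at most $Cu^{-1}\log(2+\min\{u,h^2/u\})$. Taking $u=C_1\Lambda(s)/s^2$ with $C_1$ large proves (a).

For (b), the phase $(2h+1)\pi\xi_1$ advances by at most $3\pi/8$ between consecutive frequencies. If $C/h\le t\le1/4$, a fixed fraction of the frequencies in $[t,2t)$ therefore has $K\ge c/t$.

Choose a power of two $\tau$ within a factor two of $C_1s^2/\Lambda(s)$. In the stated range of $s$, we have $\min\{1/\tau,h^2\tau\}\ge\min\{1/s,hs\}$. There are thus at least $c\Lambda(s)$ pairs of powers of two $t_1,t_2\in[C/h,1/4]$ with product $\tau$. Each of the disjoint boxes $[t_1,2t_1)\times[t_2,2t_2)$ contains a set of density $c\tau$ on which $|\hat W|\ge c/\tau$. Taking $C_1$ large proves (b).

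*Disc.* The union of the unit squares centered at points of $W$ differs from the continuous disc in area at most $Ch$. Parseval's identity on the continuous torus of side $n$ gives

$$\hat W(\xi)\prod_{i=1}^2\frac{\sin\pi\xi_i}{\pi\xi_i}=B(\xi)+e(\xi),\qquad n^{-2}\sum_\xi|e(\xi)|^2\le Ch.$$

The product lies in $[4/\pi^2,1]$, and $B$ is the Fourier transform of the continuous disc. Standard Bessel estimates [14, Ch. VIII] give $|B(\xi)|\le C\min\{h^2,h^{1/2}|\xi|^{-3/2}\}$ and, for $h|\xi|\ge1$,

$$B(\xi)=\pi^{-1}h^{1/2}|\xi|^{-3/2}\big(\cos(2\pi h|\xi|-3\pi/4)+O(1/(h|\xi|))\big).$$

If $|\hat W|^2>C_1hs^{-3}$, then $|e|^2$ or $|B|^2$ exceeds $cC_1hs^{-3}$. The first case has density at most $Cs^3/C_1$. The second forces both $|\xi|$ and $1/h$, and hence $1/n$, to be at most $CC_1^{-1/3}s$. It therefore has density at most $CC_1^{-2/3}s^2$. Taking $C_1$ large proves (a).

For (b), consider the box $[t,2t]\times[0,t]$ with $t=C_1s$. A step in $\xi_1$ advances the phase $2\pi h|\xi|$ by between $\sqrt2\pi h/n$ and $2\pi h/n\le\pi/4$. Since $ht$ is large, $|B|^2\ge cht^{-3}$ on a set of density $ct^2$. The part of this set where $|e|>|B|/2$ has density at most $Ct^3$. Taking $C_1$ large and then $s$ small proves (b). ∎

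### B. Proof of Lemma 2

Let $M=\sum_{x,y}P_{xy}Z(x)Z(y)^T$. Applying (2) along an orthonormal basis of the range of $P$ gives $\theta^T(\mathbb EM)\theta\ge\kappa k$ for every unit $\theta\in H$.

Consider the covariance of $Z_v(x)Z_{v'}(y)$ and $Z_v(x')Z_{v'}(y')$. Join two of the four locations when they are within distance $\epsilon$. The covariance vanishes if a location is isolated, or if no edge joins $\{x,y\}$ to $\{x',y'\}$. Each pair $(x,y)$ therefore has nonzero covariance with at most $C$ pairs $(x',y')$.

It follows that each entry of $M$ has variance at most $C\sum P_{xy}^2=Ck$. By Chebyshev's inequality, $M-\mathbb EM$ has operator norm at most $\kappa k/2$ with probability at least $1-C/k$. Since $\theta^TM\theta=n^2\|P(\theta\cdot Z)\|^2$, the lemma follows. ∎

### C. Proof of Lemma 3

Put $t=s\sqrt{8/\kappa}$, and let $P$ project onto the frequencies in Lemma 1(b) at scale $t$. This set is symmetric, so $P$ is real. Its rank is at least $t^2n^2$, which exceeds any required constant because $s\ge C/h$.

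By Lemma 2, with probability at least $1-\delta/4$, every unit $\theta\in H$ has $\|P(\theta\cdot Z)\|\ge2s$. If $\|q_\sigma-p_{\sigma^*}\|\le s$, then $\|P(\theta\cdot(Y-q_\sigma))\|\ge s$. By (5) and (3),

$$J(\sigma)-J_0\ge c\,s^2\Psi(t)/t^2\ge c\Psi(s).\qquad∎$$

### D. Proof of Lemma 4

The minimum in the statement is a convex function $\Phi(U)$. Partition $X$ into $\chi\le C$ classes, each with pairwise distances greater than $\epsilon$. The variables within a class are mutually independent.

By convexity, $\mathbb E\Phi(U)$ is at most the largest value of $\mathbb E\Phi(\chi U1_\Omega)$ over the classes $\Omega$. Replacing a mean-zero variable in $[-B,B]$ by a uniform sign times $B$ can only increase the expectation of a convex function. By conditional Jensen, the same holds when a sign is replaced by $\sqrt{\pi/2}$ times a standard Gaussian. Applying these replacements one coordinate at a time gives

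$$\mathbb E\Phi(U)\le\mathbb E\Phi(CG),$$

where $G$ has independent standard Gaussian entries. By scaling and (3), it suffices to treat $G$.

Let $P_j$ project onto the frequencies $E(\eta8^{-j})$. These sets decrease and are eventually empty. Starting from $G_0=G$, let $y_j$ be $P_jG_j$ clipped pointwise to $[-\eta2^{-j-1},\eta2^{-j-1}]$, and put

$$G_{j+1}=G_j-y_j,\qquad T_j=P_jG_j-y_j.$$

The field $y=\sum_jy_j$ is bounded by $\eta$. Nesting gives

$$(I-P_{j+1})G_{j+1}=(I-P_j)G_j+(I-P_{j+1})T_j,$$

and therefore

$$G-y=(I-P_0)G+\sum_{j\ge0}(I-P_{j+1})T_j. \tag{9}$$

By induction, $G_j$ is an odd, $2^j$-Lipschitz function of $G$ in the unnormalized Euclidean norm. Each row of $P_j$ has norm at most $\eta8^{-j}$ by Lemma 1(a). Thus $(P_jG_j)(x)$ has mean zero and Lipschitz constant at most $\eta4^{-j}$.

A $K$-Lipschitz function of $G$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$ [15, Thm. 5.6]. Integrating this tail beyond the clipping level gives

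$$\mathbb E\|T_j\|^2\le C\eta^2e^{-4^j/8}.$$

Outside $E(\eta8^{-j-1})$, (3) gives $|\hat w|^2\le C^{j+1}\Psi(\eta)/\eta^2$. By Minkowski's inequality, the sum in (9) has expected filtered energy at most $C\Psi(\eta)$.

The first term in (9) has expected filtered energy $n^{-2}\sum_{\xi\notin E(\eta)}|\hat w(\xi)|^2$. For $t=2^i\eta<1$, the set $E(\min\{2t,1\})\setminus E(t)$ contributes at most $C\Psi(t)$. The complement of $E(1)$ contributes at most $C\Psi(1)$. By (3), the total is at most $C\Psi(\eta)$. ∎

## APPENDIX D: PROOF OF PROPOSITION 1

Assume (4). We exclude a bounded number of further events below, choosing constants so that their total probability is at most $\delta/4$.

### A. Target Histograms

Let $\theta$ be the unit direction of a line attaining $J_0$. Let $L^\perp$ be the component of $L-\langle Y\rangle$ orthogonal to $\theta$. Since $\theta$ is an eigenvector of the empirical covariance of $L$,

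$$\|L^\perp\|^2=J_0\le C/h^2,\qquad\langle L^\perp\rangle=0,\qquad\langle(\theta\cdot L)L^\perp\rangle=0. \tag{10}$$

Let $p_m'$ be the projection of $p_m$ onto this line. Averaging $L=p_m+w*Z$ over $I_m$ gives $|p'_m-p_m|\le C/h$. Orient $\theta$ so that $p_1'-p_0'=\Delta'\theta$ with $0\le\Delta'\le\Delta$. Define

$$r_0=p'_0-s\theta,\qquad r_1=p'_1+s\theta,\qquad d=\Delta'+2s,\qquad\mu=s/d.$$

Then $s_0/3\le\mu\le1/2$ and $d\le2$. With $\mu_0=\mu$ and $\mu_1=1-\mu$, we have $p_m'=r_0+\mu_md\theta$.

For a real field $g$, define its residual and its histogram defect by

$$\operatorname{res}(g)=\theta\cdot(Y-r_0)-dg,\qquad\operatorname{def}(g)=\langle g\,(Y-r_1)\rangle\in H.$$

We will find a binary $\sigma$ with

$$\|w*\operatorname{res}(\sigma)\|^2\le C\Psi(s),\qquad|\operatorname{def}(\sigma)|\le Cn^{-2},\qquad c\le\langle\sigma\rangle\le1-c. \tag{11}$$

### B. A Fractional Labeling

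Put $Z'_v(x)=Z_v(x)/p_{\sigma^*(x)}(v)$ and

$$g_0=\mu_{\sigma^*}+(1-\mu)s\,\theta\cdot Z'.$$

At a pixel of $X_m$ with value $v$, we have $\theta\cdot Z'=\theta(v)/p_m(v)$. On $X_0$, therefore,

$$g_0=\mu\,\frac{p_0(v)+(d-s)\theta(v)}{p_0(v)},\qquad1-g_0=(1-\mu)\Big(1-\frac{s\theta(v)}{p_0(v)}\Big).$$

The first numerator is within $s+C/h$ of $p_1(v)$, so it is at least $\kappa/4$. The second expression is at least $1/4$. The argument on $X_1$ is symmetric. Hence $\gamma\le g_0\le1-\gamma$, where $\gamma=\kappa s_0/12$.

On $X_m$, the vector $g_0(Y-r_1)$ is a bounded function of the pixel value. By (4), its average is within $C/h$ of its average under $p_m$, which is

$$\mu_m(p_m-r_1)+(1-\mu)s\theta=\mu_m(p_m-p'_m).$$

Thus $|\operatorname{def}(g_0)|\le C/h$. Also,

$$\operatorname{res}(g_0)=\theta\cdot Z-d(1-\mu)s\,\theta\cdot Z'.$$

Let $\eta$ be a small constant, chosen below. Apply Lemma 4 with amplitude $\eta s$, followed by Markov's inequality, to each coordinate of $Z$ and $Z'$. The coefficients in the last display are random but bounded. Combining the corrections with these coefficients gives a field $y$ with

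$$|y|\le C\eta s,\qquad\|w*(\operatorname{res}(g_0)-y)\|^2\le C\Psi(\eta s).$$

Set $g_1=g_0+y/d$. Then $|g_1-g_0|\le C\eta$ and $\|w*\operatorname{res}(g_1)\|^2\le C\Psi(\eta s)$.

### C. Integer Row and Column Sums

Identify $X$ with $\{1,\dots,n\}^2$. For $0\le i,j\le n$, define the cumulative sum

$$Su(i,j)=\sum_{i'\le i,\ j'\le j}u(i',j').$$

Call a random field $u$ *balanced* if, for all deterministic coefficients $\phi$,

$$\mathbb E\Big(\sum_z\phi(z)Su(z)\Big)^2\le C\sum_z\phi(z)^2.$$

By summation by parts, the sum of $u$ over a translate of $W$ is a combination of values of $Su$ with bounded coefficients. The square needs at most $16$ values, since a wrapped square consists of at most four rectangles. The disc needs at most $Ch$, since each of its rows consists of at most two intervals. A balanced field therefore satisfies

$$\mathbb E\|w*u\|^2\le C\Psi(1). \tag{12}$$

Let $\ell$ be a large constant integer, chosen below. The constants in the definition of balance and in (12) may depend on $\ell$. Cut each axis into intervals of lengths between $\ell$ and $2\ell$, dividing $X$ into blocks. The *frame* consists of the points $(i,j)$ with $i$ or $j$ a cut point, including $0$ and $n$.

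Given the image, round $Sg_1$ at each frame point to an adjacent integer, independently and without bias. Call the errors $e(i,j)$. They have magnitude less than one and vanish when $i=0$ or $j=0$.

In a block $(i_0,i_1]\times(j_0,j_1]$ with side lengths $\ell_1,\ell_2$, put

$$t_i=e(i,j_1)-e(i-1,j_1)-e(i,j_0)+e(i-1,j_0),$$

and define $t'_j$ likewise for columns. Both families sum to the same number $\bar t$, and all these numbers have magnitude less than four. The field

$$u(i,j)=\frac{t_i}{\ell_2}+\frac{t'_j}{\ell_1}-\frac{\bar t}{\ell_1\ell_2}$$

has row sums $t_i$ and column sums $t'_j$ in the block, and $|u|\le12/\ell$. By telescoping, $Su=e$ on the frame. Thus $g_2=g_1+u$ has integer row and column sums in every block.

Each $Su(z)$ is bounded, has mean zero, and depends only on errors on the boundary of a block containing $z$. Hence $u$ is balanced. Fix an outcome with $\|w*u\|^2\le C\Psi(1)$.

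### D. Correcting the Histograms

Let $Q$ be the orthogonal projection onto fields with zero row and column sums in every block. Its rank is at least $n^2/4$. Apply it to each coordinate of $Z$ to obtain $R=QZ$. Since $Q$ subtracts row and column means, $|R|\le C$ independently of $\ell$.

The field $SR$ vanishes on the frame. Elsewhere it is a bounded, mean-zero function of the noise in one block. Each coordinate of $R$ is therefore balanced, and Markov's inequality gives $\|w*R\|^2\le C\Psi(1)$ outside a small event.

Because $\langle R\rangle=0$, the map $\Gamma\lambda=\langle(\lambda\cdot R)Y\rangle$ takes $H$ to $H$, and

$$\operatorname{def}(g_2-\lambda\cdot R)=\operatorname{def}(g_2)-\Gamma\lambda.$$

For unit $\lambda\in H$,

$$\lambda\cdot\Gamma\lambda=\|Q(\lambda\cdot Z)\|^2+\lambda^T\langle Z\,(Qp_{\sigma^*})^T\rangle\lambda.$$

Lemma 2 bounds the first term below by $\kappa/8$. The matrix in the second term has mean-zero entries with variance at most $C/n^2$. Outside an event of probability $C/n^2$, the map $\Gamma$ is therefore invertible, with inverse of norm at most $16/\kappa$.

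Put $\lambda=\Gamma^{-1}\operatorname{def}(g_2)$ and $g_3=g_2-\lambda\cdot R$. Then $\operatorname{def}(g_3)=0$, the block row and column sums are still integers, and

$$|\lambda|+\max_x|g_3(x)-g_0(x)|\le C(\eta+1/\ell+1/h),$$

with $C$ independent of $\eta$ and $\ell$. Now fix $\eta$ small and $\ell$ large, so that the right side is at most $\gamma/2$ for large $h$. Then $\gamma/2\le g_3\le1-\gamma/2$. By (3), $\|w*\operatorname{res}(g_3)\|^2\le C\Psi(s)$.

### E. Rounding

In each block, consider the polytope of matrices with entries in $[0,1]$ and the same row and column sums as $g_3$. Its vertices are binary, because the sums are integers and bipartite incidence matrices are totally unimodular [16, Ch. 19]. We run a random walk in the product of these polytopes, starting at $g_3$.

While more than $|V|$ blocks are not at vertices, select $|V|+1$ of them. In each, choose a nonzero direction parallel to the smallest face containing its current point. Some nontrivial linear combination of these directions preserves all $|V|$ color sums $\sum_{f(x)=v}g(x)$. Move to one of the two ends of the feasible segment in that direction, with probabilities giving mean displacement zero. At least one block moves to a smaller face.

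When at most $|V|$ unfinished blocks remain, continue one block at a time, ignoring the color sums. The walk ends at a binary $\sigma$. Each color sum has changed by at most $4|V|\ell^2$, which gives the last two conditions in (11).

The walk is a martingale, and each step moves at most $|V|+1$ blocks. Let $\varphi_B$ be a linear functional of the entries in block $B$. Orthogonality of martingale increments, with Cauchy–Schwarz at each step, gives

$$\mathbb E\Big(\sum_B\varphi_B(\sigma-g_3)\Big)^2\le(|V|+1)\sum_B\mathbb E\,\varphi_B(\sigma-g_3)^2.$$

The field $S(\sigma-g_3)$ vanishes on the frame. At any other point it is a linear functional of one block, with magnitude at most $4\ell^2$. Grouping the terms of $\sum_z\phi(z)S(\sigma-g_3)(z)$ by block shows that $\sigma-g_3$ is balanced. By (12), some outcome has $\|w*(\sigma-g_3)\|^2\le C\Psi(1)$. This outcome satisfies (11).

### F. Evaluating the Objective

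Write $\rho=w*\operatorname{res}(\sigma)$. We have $\langle\sigma\rangle(q_1-r_1)=\operatorname{def}(\sigma)$. Since $\langle Y\rangle$ lies on the line through $r_0$ and $r_1$, we also have

$$\langle1-\sigma\rangle(q_0-r_0)+\langle\sigma\rangle(q_1-r_1)=\langle\rho\rangle\theta.$$

By (11) and $n^{-4}\le C\Psi(s)$,

$$|q_m-r_m|\le C\sqrt{\Psi(s)}\le C/h. \tag{13}$$

As $s$ is at least a sufficiently large multiple of $1/h$, this gives $|q_1-q_0|\le d+C/h\le\Delta+3s$.

Finally,

$$L-w*q_\sigma=L^\perp+\rho\,\theta-w*(q_\sigma-r_\sigma).$$

The first term has squared norm $J_0$, and the remainder has squared norm at most $C\Psi(s)$. It remains to bound their inner product. The field $L^\perp$ is orthogonal to $\rho\theta$ and to constant fields. Moreover, $d\,(w*\sigma)=\theta\cdot(L-r_0)-\rho$, so (10) gives

$$\langle(w*\sigma)L^\perp\rangle=-\langle\rho L^\perp\rangle/d.$$

By (11) and (13), the inner product has magnitude at most

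$$C\Psi(s)\sqrt{J_0}/d\le C\Psi(s)/(hs)\le C\Psi(s).$$

Hence $J(\sigma)\le J_0+C\Psi(s)$. ∎
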